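# Learning from Fewer Verified Samples than Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study learning in $d$ dimensions from a large dataset of which only an $\alpha$-fraction is genuine, with the help of a few verified points. We prove a universality theorem: with $d^{1-\eta}$ verified points, a polynomial-time algorithm can find an estimate such that the untrusted data, adversarial points included, looks Gaussian along the unknown direction of its error. Little more than a covariance bound is needed of the genuine data.

As a consequence, for every fixed $\alpha,\delta>0$, linear regression can be solved from $d^{1+\delta}$ untrusted and $d^{1-\eta}$ verified examples, in time whose exponent does not depend on $\alpha$. This holds for every well-conditioned covariate distribution with bounded fourth moments. The error is $O(\sigma/\alpha)$, which is optimal, and is exponentially small without noise. For general convex losses whose gradients have $2+\delta$ moments, we improve the $1/\sqrt\alpha$ rate of Charikar, Steinhardt and Valiant to $\sqrt{\log(1/\alpha)}$, matching their lower bound.

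## 1 Introduction

How much of a dataset has to be trusted? Charikar, Steinhardt and Valiant (2017), henceforth CSV, proposed the following model for this question.

**Definition (Semi-verified model).** A set of $\alpha n$ *good* points is drawn i.i.d. from $p^*$. An adversary inspects them, adds $(1-\alpha)n$ arbitrary points, and orders the result. The learner receives these $n$ *untrusted* points, and also $k$ *verified* points drawn from $p^*$ independently of everything else.

CSV asked how much the verified points can help, statistically and computationally. The standard approach uses them only at the end, to choose from a short list of candidates computed from the untrusted data. It therefore inherits the limits of list-decodable learning.

Those limits are severe. For mean estimation under bounded fourth moments, a list of dimension-independent size has error $\Omega(\alpha^{-1/4})$ (Diakonikolas, Kane and Stewart, 2018). For regression, such a list need not exist unless the covariates are anti-concentrated (Karmalkar, Klivans and Kothari, 2019). Even for Gaussian covariates, statistical query algorithms need complexity $d^{\mathrm{poly}(1/\alpha)}$ (Diakonikolas et al., 2021). At the other extreme, once $k\gg d$ the untrusted data is no longer needed. This leaves a basic question:

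> *Can polynomially fewer verified points than parameters achieve what short lists cannot?*

**Our contributions.** We show that they can. Fix any $\alpha$ and $\delta$. Each result below uses $d^{1+\delta}$ untrusted points and $d^{1-\eta}$ verified points, for a constant $\eta>0$. The running time is $d^{O(1)}$ with an absolute exponent.

- **Linear regression.** For any well-conditioned covariates with bounded fourth moments, we estimate the least-squares solution to the optimal error $O(\sigma/\alpha)$. We need no anti-concentration and no sum-of-squares certificate. In particular, a noiseless linear system in which 99% of the equations are adversarial can be solved to exponential precision, although the verified equations determine a vanishing fraction of the solution.
- **Stochastic convex optimization.** If the gradients have covariance at most $\sigma^2I$ and bounded $(2+\delta)$-th moments, we obtain excess loss $O(\sigma r\sqrt{\log(2/\alpha)})$ on a domain of radius $r$. CSV asked whether the right dependence on $\alpha$ is $\sqrt{1/\alpha}$ or $\sqrt{\log(1/\alpha)}$. With this many verified points it is the latter, even for heavy tails.
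- **Linear classification.** CSV point out that their bounds are vacuous for this problem. For $\alpha>1/2$ and arbitrary sub-Gaussian covariates, we obtain classification error at most $(1-\alpha)/\alpha+\varepsilon$ above the optimal logistic loss.

All three follow from one theorem. It produces an estimate $c$ of the target $\theta$ and a matrix $U$ such that the untrusted data cannot tell $\theta$ apart from a draw of $\mathcal N(c,U)$. What remains of each problem is a one-dimensional calculation with Gaussians.

**Technical highlights.** The verified points give unbiased estimates of $\theta$ whose noise is polynomially larger than $\theta$ itself. We use them in three steps.

1. Stein's identity turns a non-Gaussian moment of any degree into a *linear* or *quadratic* test on which $\mathcal N(c,U)$ is wrong.
2. The test depends on $\theta$, but we can compute it by cancelling the leading noise term with a clipped estimate of a Hessian.
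3. We use estimates of two qualities. A few expensive ones bound the number of rounds, and very cheap ones are spent in each round.

**Related work.** Meister and Valiant (2018) study the semi-verified model for crowdsourced binary data. Chen, Compton, Kane and Li (2025) trade list size for accuracy for Gaussian means, with consequences for semi-verified estimation. List-decodable mean estimation below the $1/\sqrt\alpha$ rate is known for Gaussians (Diakonikolas, Kane and Stewart, 2018) and under certifiable moment bounds (Kothari, Steinhardt and Steurer, 2018). In both cases the exponent of the running time grows with the accuracy. Hopkins and Li (2019) give evidence that uncertified moment bounds are hard to exploit.

List-decodable regression was introduced by Karmalkar, Klivans and Kothari (2019) and Raghavendra and Yau (2020). Their algorithms need certifiable anti-concentration and take time $d^{\mathrm{poly}(1/\alpha)}$. For classification with malicious noise, see Kearns and Li (1993), Awasthi, Balcan and Long (2014), and Klivans, Stavropoulos, Tikhonov and Vasilyan (2026). These regression and classification algorithms use no verified data.

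**Comparison of techniques.** Our matrix $U$ plays a role similar to the small-trace ellipse of CSV, but is used as a covariance. It is classical that *random* projections of a point cloud look Gaussian (Sudakov, 1978; Diaconis and Freedman, 1984). We need this for the direction towards a fixed vector that the adversary knows.

Fitting a model by repeatedly correcting a violated test is the method of weak regularity (Frieze and Kannan, 1999; Trevisan, Tulsiani and Vadhan, 2009). We implement it with matrix multiplicative weights (Arora and Kale, 2007). Explaining non-Gaussian behavior by lower-degree structure is in the spirit of Kane (2012) and De and Servedio (2014). Linearizing around a solution from a small sample of it goes back to Arora, Karger and Karpinski (1995). Our noise cancellation resembles the Onsager correction of Donoho, Maleki and Montanari (2009).

**Outline.** Section 2 states the results and Section 3 gives the algorithm. Section 4 proves the main theorem. Section 5 extracts the required estimates from verified data, Section 6 proves lower bounds, and Section 7 derives the applications. Two auxiliary proofs are in the appendix.

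## 2 Main Results and Implications

Norms are Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm. The letter $Z$ denotes a standard Gaussian. We work in exact real arithmetic, and treat eigendecompositions and semidefinite programs as solvable in polynomial time.

**Two key notions: spread and hints.** The only property of the good data that the main theorem needs is deterministic.

**Definition.** Given $x_1,\dots,x_n\in\mathbb R^d$, a set $G\subseteq[n]$ is *$(\rho,\gamma)$-spread* if, for all $i\in G$ and all unit vectors $u$,
$$\|x_i\|\le\rho\sqrt d,\qquad \frac1n\sum_{i\in G}\langle u,x_i\rangle^2\le\rho^2,\qquad \frac1n\sum_{i\in G}|\langle u,x_i\rangle|^3\le\gamma\sqrt d .$$

The first two conditions imply the third with $\gamma=\rho^3$. We only need a small polynomial improvement on this. The verified data enters through the second notion.

**Definition.** A vector $\theta$ with $\|\theta\|\le\rho$ has a *$(\rho,D)$-hint source* if the following holds for every $K\in[\rho,\sqrt d]$. From at most $d/K$ fresh verified points, one can efficiently compute a random vector, called a *hint*, with mean $\theta$ and covariance at most $(K^D/d)I$.

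For example, if $p^*$ has covariance at most $I$, sample averages are hints for its mean with $D=2$. A hint can be at distance $K^{D/2}$ from $\theta$, so it is useless as an estimate.

### 2.1 Main Results

A *cell rule* is an efficient procedure that maps a vector $c$ and a matrix $U\succeq0$ to a list of subsets of $[n]$, called *cells*. It may inspect the untrusted data, including any labels.

**Theorem 2.1.** *Let $t,D\ge1$ be integers, let $\rho\ge\max\{100,t,\log(nd)\}$, and assume*
$$\min\{d,1/\gamma\}\ge\rho^{2000D^2t^2}.$$
*Suppose that $x_1,\dots,x_n$ contain an unknown $(\rho,\gamma)$-spread set $G$, and that $\theta$ has a $(\rho,D)$-hint source. Fix a cell rule with at most $\rho$ cells.*

*Using at most $d/\rho$ verified points and $\mathrm{poly}(n,d)$ time, one can compute weights $w_i\in[0,1/n]$, a vector $c$ and a matrix $U\succeq0$ with the following properties. Write*
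$$v=\theta-c,\qquad a_i=\langle v,x_i\rangle,\qquad s_i=\sqrt{x_i^\top Ux_i}.$$
*Then, with probability at least $1-1/\rho$:*

*(a) The good points are kept: $\sum_{i\in G}(1/n-w_i)\le1/\rho$.*

*(b) We have $\|v\|\le\|\theta\|$, and each of $|\langle v,c\rangle|$, $\big|\operatorname{tr}U-\|v\|^2\big|$ and $\theta^\top U\theta$ is at most $1/\rho$.*

*(c) For every cell $T$ of $(c,U)$ and every $1\le j\le t$,*
$$\Big|\sum_{i\in T}w_i\big(a_i^j-\mathbb E(s_iZ)^j\big)\Big|\le1/\rho .$$

The sum in (c) includes the adversarial points. Matching enough moments gives closeness in distribution.

**Corollary 2.2.** *For all $S,\zeta>0$ there is $t=t(S,\zeta)$ such that (c) implies the following. For every cell $T$ on which $s_i\le S$, and every $1$-Lipschitz function $f$,*
$$\Big|\sum_{i\in T}w_i\big(f(a_i)-\mathbb Ef(s_iZ)\big)\Big|\le\zeta .$$

### 2.2 Implications

In the next three theorems, $\alpha\in(0,1)$, $\delta\in(0,1]$ and $\kappa\ge1$ are fixed, $n=\lceil d^{1+\delta}\rceil$, and $d\to\infty$. The algorithms know the numerical parameters but not $p^*$. They use at most $d^{1-\eta}$ verified points, run in time $d^{O(1)}$ with an absolute exponent, and succeed with probability $1-o(1)$.

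**Linear regression.** We assume no model for the labels.

**Theorem 2.3.** *Let $(x,y)\sim p^*$ satisfy $\mathbb E\,xx^\top\succeq I$ and $\mathbb E\langle u,x\rangle^4\le\kappa^4$ for all unit $u$. Let $\theta^*$ minimize $\mathbb E(y-\langle\theta,x\rangle)^2$. Suppose that $\|\theta^*\|\le r$ and $\mathbb E(y-\langle\theta^*,x\rangle)^4\le\sigma^4$. Then, for some $\eta=\eta(\alpha,\delta,\kappa)>0$, one can find $\hat\theta$ with*
$$\|\hat\theta-\theta^*\|\le C(\kappa)\,\frac{\sigma}{\alpha}+r\exp(-d^{\eta}).$$

Neither dataset suffices alone. For Gaussian covariates, the verified equations reveal $\theta^*$ only on a subspace of dimension $o(d)$. For the untrusted data, let $x$ be uniform on $\{\pm1\}^d$ and let $y$ be an independent sign. Each of the $d$ coordinate vectors then fits half of the equations exactly.

**Stochastic convex optimization.** As in CSV, the data points are differentiable convex functions $f$ on a closed convex set $\mathcal H$ inside the ball of radius $r$, and $\bar f=\mathbb E_{p^*}f$. We can evaluate gradients and project onto $\mathcal H$.

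**Theorem 2.4.** *Suppose that for every $\theta\in\mathcal H$, the gradient $\nabla f(\theta)$ has mean $\nabla\bar f(\theta)$ of norm at most $M$ and covariance at most $\sigma^2I$. Suppose also that, for all unit $u$,*
$$\mathbb E|\langle u,\nabla f(\theta)-\nabla\bar f(\theta)\rangle|^{2+\delta}\le(\kappa\sigma)^{2+\delta}.$$
*Then, for some $\eta=\Omega(\delta/\log^2(2/\alpha))$, one can find $\hat\theta\in\mathcal H$ with*
$$\bar f(\hat\theta)-\min_{\mathcal H}\bar f\le O\big(\sigma r\sqrt{\log(2/\alpha)}\big)+Mr\,d^{-\eta}.$$
*The mean of any distribution with these covariance and moment bounds can likewise be estimated to error $O(\sigma\sqrt{\log(2/\alpha)})$. The hidden constants are absolute.*

**Linear classification.** Let $\phi(a)=\log_2(1+e^{-a})$ be the logistic loss.

**Theorem 2.5.** *Fix $\alpha>1/2$ and $r,\varepsilon>0$. Let $y\in\{\pm1\}$, and suppose that $\mathbb E\exp(\langle u,x\rangle^2/\kappa^2)\le2$ for all unit $u$. Then, for some constant $\eta>0$, one can find $c$ and $U$ such that*
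$$\mathbb E_{\hat\theta\sim\mathcal N(c,U)}\ \mathbb P_{p^*}\big[y\langle\hat\theta,x\rangle\le0\big]\le\min_{\|\theta\|\le r}\mathbb E\,\phi(y\langle\theta,x\rangle)+\frac{1-\alpha}{\alpha}+\varepsilon .$$

**Optimality?** For small $\alpha$, the rates $\sigma/\alpha$ and $\sigma r\sqrt{\log(1/\alpha)}$ cannot be improved with $o(d)$ verified points (Section 6).

A covariance bound alone does not suffice for Theorem 2.3. Let $x$ be uniform on $\{\sqrt d\,e_i\}$ and let $y$ be an independent sign. Every $\theta^*\in\{\pm d^{-1/2}\}^d$ fits half of this data, and each verified point reveals only one coordinate.

We do not determine the best exponent $\eta$. Our values are small, and in Theorems 2.3 and 2.5 they come from a compactness argument. We also make no optimality claim for Theorem 2.5.

## 3 Algorithm

The algorithm first cleans the data and then fits $\mathcal N(c,U)$. It uses the parameters
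$$L=\rho^{4D},\qquad \Lambda=L^{4t},\qquad \beta=\Lambda^{-3},\qquad V=\Lambda^{15D}.$$
The hypothesis of Theorem 2.1 gives $\min\{d,1/\gamma\}\ge V^{8t}$.

**Removing gross outliers.** The first stage makes the whole dataset spread and bounds its projections onto $\theta$. The expensive hints are spent here.

**Algorithm 1 (Cleaning).**

1. Discard all points with $\|x_i\|>\rho\sqrt d$.
2. Draw $\lceil16\rho\rceil$ hints $h$ with $K=\rho^3$. Discard $x_i$ if the median of the values $\langle h,x_i\rangle$ exceeds $2\rho^{3D}$ in absolute value.
3. Maximize $\sum_iw_i$ over weights $w_i\in[0,1/n]$ supported on the surviving points, subject to
$$\sum_iw_ix_ix_i^\top\preceq\rho^4I,\qquad \sum_iw_i|\langle x_i,x_{i'}\rangle|^3\le\rho^5\gamma d^2\quad\text{for every surviving }i'.$$

**Stein polynomials.** For $j\ge1$ and $s\ge0$, let
$$p_{j,s}(a)=\sum_{0\le l<j/2}(j-1)(j-3)\cdots(j-2l+1)\,s^{2l}a^{j-1-2l},$$
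where the product is $1$ for $l=0$. A telescoping sum gives
$$a\,p_{j,s}(a)-s^2p_{j,s}'(a)=a^j-\mathbb E(sZ)^j.\tag{1}$$

**Evaluating polynomials at hints.** For a polynomial $p$ of degree at most $t$, let $\tilde p(a_1,\dots,a_t)$ be the symmetric multi-affine function with $\tilde p(a,\dots,a)=p(a)$. It replaces $a^l$ by the $l$-th elementary symmetric polynomial divided by $\binom tl$, so it is easy to evaluate. It satisfies
$$\tilde p(a+z_1,\dots,a+z_t)=\sum_{J\subseteq[t]}\binom{t}{|J|}^{-1}\frac{p^{(|J|)}(a)}{|J|!}\prod_{l\in J}z_l ,\tag{2}$$
because both sides are symmetric and multi-affine in $z$, and agree when all $z_l$ are equal. In particular, $\tilde p$ turns independent unbiased estimates of $a$ into an unbiased estimate of $p(a)$.

**Algorithm 2 (Fitting the Gaussian).** Start with $c=0$ and $Y=0\in\mathbb R^{(d+1)\times(d+1)}$. Repeat the following round at most $\Lambda^{14}$ times.

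1. Let $X=e^Y/\operatorname{tr}e^Y$, and let $U$ be $L^2$ times its upper left $d\times d$ block. Let $P$ project onto the eigenvectors of $U$ with eigenvalue at least $V^3/d$. Let $E=\{i:|\langle c,x_i\rangle|>L^3\text{ or }s_i>L^3\}$.
2. Draw $2t+2$ hints with $K=\Lambda^{15}$ and subtract $c$ from each. Call the results $v_1,\dots,v_t,v_1',\dots,v_t',v_+,v_-$. Let $\bar v=\frac1t\sum_lv_l$.
3. For each cell $T$ and each $1\le j\le t$, write $p_i=p_{j,s_i}$ and compute
$$\hat g=\sum_{i\in T\setminus E}w_i\,\tilde p_i\big(\langle v_1,x_i\rangle,\dots,\langle v_t,x_i\rangle\big)\,x_i,$$
$$\hat H=\sum_{i\in T\setminus E}w_i\,\widetilde{p_i'}\big(\langle v_1',x_i\rangle,\dots,\langle v_t',x_i\rangle\big)\,x_ix_i^\top .$$
Let $B$ be $\hat H$ with its eigenvalues clipped to $[-\Lambda,\Lambda]$, and let $u=\hat g-B\bar v$.
4. The *test vectors* are the normalizations of all nonzero vectors among the $u$'s, $P\bar v$ and $c$. The *test matrices* are all the $B/\Lambda$, together with $P$ and $I$.
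5. If a test vector $z$ and a sign satisfy $\pm\langle z,v_+\rangle\ge\frac32\beta$, set $c\leftarrow c\pm\beta z$ and $Y\leftarrow0$.
6. Otherwise, if a test matrix $A$ and a sign satisfy $\pm(v_+^\top Av_--\langle A,U\rangle)\ge\frac32\beta$, set $Y\leftarrow Y\pm\frac{\beta}{2L^2}(A\oplus0)$.
7. If neither update applies, set $w_i=0$ for $i\in E$ and return $(w,c,U)$.

## 4 Approach and Proof Outline

### Warm-up: Two Moments

For $j=1$, the discrepancy in Theorem 2.1(c) is $\langle v,\sum_Tw_ix_i\rangle$. If it is large, we know a vector correlated with $v$ and can move $c$ towards $\theta$. For $j=2$, it is $\langle\sum_Tw_ix_ix_i^\top,\,vv^\top-U\rangle$. If this is large, we can move $U$ towards $vv^\top$.

A violated higher moment gives only a tensor, from which it is not clear how to extract an update. Our task is to reduce all higher moments to the first two cases.

### Proof Overview

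**Cleaning.** Algorithm 1 has the following guarantee.

**Lemma 4.1.** *With probability at least $1-e^{-\rho}$, the output of Algorithm 1 satisfies $\sum_{i\in G}(1/n-w_i)\le2/\rho^2$. Moreover, $\|x_i\|\le L\sqrt d$ and $|\langle\theta,x_i\rangle|\le L$ whenever $w_i>0$, and*
$$\sum_iw_ix_ix_i^\top\preceq L^2I,\qquad\sum_{i,i'}w_iw_{i'}|\langle x_i,x_{i'}\rangle|^3\le\rho^5\gamma d^2.\tag{3}$$

We condition on this event from now on.

**Reducing to linear and quadratic tests.** Fix a round, a cell $T$ and a degree $j$. Define
$$g=\sum_{i\in T\setminus E}w_i\,p_i(a_i)\,x_i,\qquad H=\sum_{i\in T\setminus E}w_i\,p_i'(a_i)\,x_ix_i^\top .$$
By (1), the discrepancy equals $\langle g,v\rangle-\langle H,U\rangle$. Hence
$$\sum_{i\in T\setminus E}w_i\big(a_i^j-\mathbb E(s_iZ)^j\big)=\langle g-Bv,v\rangle+\langle B,vv^\top-U\rangle+\langle B-H,U\rangle .\tag{4}$$
The first two terms are a linear and a quadratic test. The third is small when $U$ has little mass on large eigenvalues.

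**Cancelling the noise.** We cannot estimate $g$ accurately, because the noise in $\hat g$ has leading term $H(\bar v-v)$. But (4) only requires $g-Bv$, and in $\hat g-B\bar v$ that term nearly cancels.

**Lemma 4.2.** *In a round that starts with $\|v\|\le\|\theta\|$, we have $\|g\|,\|H\|\le\Lambda$. Conditionally on the past,*
$$\mathbb E\|B-H\|_F^2\le V^{-6}d,\qquad\mathbb E\|u-(g-Bv)\|^2\le4V^{-5}.$$

Call a round *accurate* if the following hold:

- $\|B-H\|_F\le\beta\sqrt d/V^2$ and $\|u-(g-Bv)\|\le\beta$ for all $T$ and $j$;
- $\|P(\bar v-v)\|\le\beta$;
- $|\langle z,v_+-v\rangle|\le\beta/2$ and $|v_+^\top Av_--v^\top Av|\le\beta/2$ for all tests $z$ and $A$.

**Lemma 4.3.** *With probability at least $1-\Lambda^{-2}$, every round is accurate, $\|v\|$ never increases, and Algorithm 2 returns.*

The bound $\Lambda^{14}$ on the number of rounds depends on the range $L$ obtained in Algorithm 1. It does not depend on the noise of the hints in Algorithm 2. We can therefore make those hints cheap enough to draw fresh ones in every round.

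### Proof of Lemma 4.1

For a point that survives step 1, $\langle h,x_i\rangle$ has mean $\langle\theta,x_i\rangle$ and variance at most $\rho^{3D+2}$. By Chebyshev's inequality it is within $\rho^{3D}$ of its mean with probability at least $3/4$. By Hoeffding's inequality, all medians are this accurate except with probability $ne^{-2\rho}\le e^{-\rho}$.

Survivors then have $|\langle\theta,x_i\rangle|\le3\rho^{3D}\le L$. Discarded points of $G$ have $|\langle\theta,x_i\rangle|>\rho^3$, so there are at most $n\rho^4/\rho^6=n/\rho^2$ of them. The constraints of step 3 give (3).

Let $G'$ be the surviving part of $G$, and set
$$w_i'=(1-\rho^{-2})w_i+(1/n-w_i)\mathbf 1[i\in G'].$$
Since $G$ is spread, the second term uses at most a $\rho^{-2}$ fraction of each constraint. Thus $w'$ is feasible. Optimality of $w$ now gives $\sum_{G'}(1/n-w_i)\le\rho^{-2}\sum_iw_i\le\rho^{-2}$. ∎

### Proof of Lemma 4.2

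For $i\notin E$ with $w_i>0$, we have $|a_i|\le2L^3$ and $s_i\le L^3$. Every Taylor coefficient of $p_i$ at $a_i$ is therefore bounded in absolute value by
$$\sum_{0\le l<j/2}(tL^6)^l(3L^3)^{j-1-2l}\le t\,(3\sqrt tL^3)^{t-1}\le\Lambda/L^3 .$$
The same holds for $p_i'$, since differentiating multiplies this bound by at most $t/(3L^3)$. With (3), this gives $\|g\|,\|H\|\le\Lambda$.

The errors $\xi_l=v_l-v$ are independent and centered, with covariance at most $(V/d)I$. The same is true of the $v_l'-v$. Expand $\hat g$ and $\hat H$ using (2), and let $e=1$ for $\hat g$ and $e=2$ for $\hat H$. The term indexed by $J$, with $|J|=q$, is the contraction of a tensor
$$M_J=\sum_{i\in T\setminus E}w_i\lambda_i\,x_i^{\otimes(q+e)},\qquad|\lambda_i|\le\Lambda,$$
with $q$ independent errors. Its expected squared norm is at most $(V/d)^q\|M_J\|_F^2$.

If $q+e\ge3$, then (3) and $|\langle x_i,x_{i'}\rangle|\le L^2d$ give
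$$\|M_J\|_F^2\le\Lambda^2\sum_{i,i'}w_iw_{i'}|\langle x_i,x_{i'}\rangle|^{q+e}\le\Lambda^2(L^2d)^{q+e-3}\rho^5\gamma d^2 .$$
Terms with different $J$ are orthogonal in expectation. So the sum of all terms with $q+e\ge3$ has expected squared norm at most
$$2^t\Lambda^2\rho^5\gamma\,(L^2V)^t\,d^{e-1}\le\gamma V^{2t}d^{e-1}\le V^{-6}d^{e-1}.\tag{5}$$

For $\hat H$, the only remaining term is $H$. Thus $\mathbb E\|\hat H-H\|_F^2\le V^{-6}d$. Clipping is the Frobenius projection onto a convex set containing $H$, so $\|B-H\|_F\le\|\hat H-H\|_F$.

For $\hat g$, the remaining terms sum to $g+H(\bar v-v)$. Hence
$$u-(g-Bv)=(H-B)(\bar v-v)+R,$$
where $\mathbb E\|R\|^2\le V^{-6}$ by (5). Since $B$ is independent of $\bar v$, the first term has expected squared norm at most $(V/d)\,\mathbb E\|H-B\|_F^2\le V^{-5}$. ∎

### Proof of Lemma 4.3

Consider a round that starts with $\|v\|\le\|\theta\|\le L$. Since $\operatorname{tr}U\le L^2$, the rank of $P$ is at most $L^2d/V^3$. Hence $\mathbb E\|P(\bar v-v)\|^2\le L^2/V^2$. The tests are independent of $v_\pm$, and each test statistic has variance at most $2L^2V/d+V^2/d\le3V^{-6}$.

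Recall that $V\ge\Lambda^{15}$. By Lemma 4.2 and Markov's inequality, each condition in the definition of accuracy fails with probability at most $\Lambda^{-17}$. There are at most $4\rho t+5\le\Lambda$ conditions, so the round is accurate with probability at least $1-\Lambda^{-16}$.

In an accurate round, an update in step 5 has $\pm\langle z,v\rangle\ge\beta$, and so decreases $\|v\|^2$ by at least $\beta^2$. Thus $\|v\|\le\|\theta\|$ is preserved. By induction, all rounds are accurate with probability at least $1-\Lambda^{-2}$. On this event, step 5 applies at most $L^2/\beta^2$ times.

Between two such updates, $v$ is fixed. Define the density matrix and potential
$$X^*=\frac{vv^\top}{L^2}\oplus\Big(1-\frac{\|v\|^2}{L^2}\Big),\qquad\Psi(Y)=\log\operatorname{tr}e^Y-\langle Y,X^*\rangle .$$
Then $\Psi\ge0$ and $\Psi(0)=\log(d+1)\le L$. An update in step 6 adds $\tau A'$ to $Y$, where $\tau=\beta/(2L^2)$, $\|A'\|\le1$ and $\langle A',X^*-X\rangle\ge2\tau$. The Golden–Thompson inequality and $e^{\tau A'}\preceq I+\tau A'+\tau^2I$ give
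$$\Psi(Y+\tau A')-\Psi(Y)\le\tau\langle A',X-X^*\rangle+\tau^2\le-\tau^2 .$$
So step 6 applies at most $4L^5/\beta^2$ times in a row. The algorithm returns within $(L^2/\beta^2+1)(4L^5/\beta^2+1)\le\Lambda^{14}$ rounds. ∎

### Proof of Theorem 2.1

Algorithm 1 uses at most $17d/\rho^2$ verified points. Algorithm 2 uses at most $\Lambda^{14}(2t+2)d/\Lambda^{15}\le d/\rho^2$. There are at most $d$ rounds, each taking polynomial time.

Assume the conclusions of Lemmas 4.1 and 4.3, which hold together with probability at least $1-1/\rho$. In the last round no update applies. So every test vector and test matrix satisfies
$$|\langle z,v\rangle|\le2\beta,\qquad|\langle A,vv^\top-U\rangle|\le2\beta .\tag{6}$$

*Part (a).* We have $\|c\|\le2L$ and $\operatorname{tr}U\le L^2$. By (3) and Markov's inequality, $E$ has weight at most $5/L^2$. Adding the loss in Lemma 4.1 gives (a).

*Part (b).* By (6) and accuracy,
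$$\|P\bar v\|^2=\langle P\bar v,v\rangle+\langle P\bar v,P(\bar v-v)\rangle\le3\beta\|P\bar v\| .$$
Thus $\|Pv\|\le4\beta$. The test matrix $P$ then gives $\langle P,U\rangle\le\|Pv\|^2+2\beta\le3\beta$. In particular $\|U\|\le3\beta$, so $\theta^\top U\theta\le1/\rho$. The tests $c$ and $I$ give the other two estimates, and Lemma 4.3 gives $\|v\|\le\|\theta\|$.

*Part (c).* We bound the three terms of (4). Since $\|u\|\le\Lambda+\Lambda L+\beta\le2\Lambda L$, the first is at most $2\beta\|u\|+\beta L\le5\beta\Lambda L$ in absolute value. The second is at most $2\beta\Lambda$. For the third, use $\|U(I-P)\|_F^2\le L^2V^3/d$ to get
$$|\langle B-H,U\rangle|\le2\Lambda\langle P,U\rangle+\|B-H\|_F\,\|U(I-P)\|_F\le6\beta\Lambda+\beta .$$
The total is at most $14\beta\Lambda L\le1/\rho$. The returned weights vanish on $E$, so this proves (c). ∎

## 5 Hints from Gradient Descent

In supervised problems the target is not a mean, so sample averages are not hints for it. We run stochastic gradient descent on the verified points instead. With batches much smaller than $d$, its iterates can be far from the population iterates. They can nevertheless be made unbiased, with noise spread over all directions.

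**Lemma 5.1.** *Fix constants $q\ge1$, $\ell$ and $C_1$. Let $(x,y)\sim p^*$. Let $p_y$ be a known polynomial of degree at most $q$, with multi-affine form $\tilde p_y$ in $q$ variables. Suppose that, for all $h_1,\dots,h_q$ and all unit $u$,*
$$\mathbb E\big[\tilde p_y(\langle h_1,x\rangle,\dots,\langle h_q,x\rangle)^2\langle u,x\rangle^2\big]\le C_1\prod_l(1+\|h_l\|^2).\tag{7}$$
*Define $\theta_0=0$ and $\theta_{j+1}=\theta_j-\mathbb E[p_y(\langle\theta_j,x\rangle)x]$. Then there are constants $D$ and $\rho_0$ such that $\theta_\ell$ and $\frac1\ell\sum_{j<\ell}\theta_j$ have $(\rho,D)$-hint sources for all $\rho\ge\rho_0$.*

### Proof of Lemma 5.1

Hidden constants depend only on $q,\ell,C_1$. By (7), $\|\theta_j\|=O(1)$ for $j\le\ell$. Given $K$, let $b=\lceil d/K^2\rceil$.

The hint for $\theta_0$ is $0$. For $\theta_{j+1}$, take independent hints $h_0,\dots,h_q$ for $\theta_j$ and $b$ fresh verified examples, and output
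$$h_0-\frac1b\sum_{(x,y)}\tilde p_y(\langle h_1,x\rangle,\dots,\langle h_q,x\rangle)\,x .$$
Its mean is $\theta_{j+1}$, because $\tilde p_y$ is multi-affine.

Suppose the hints for $\theta_j$ have covariance at most $(\lambda_j/d)I$, and fix a unit vector $u$. By (7), the variance of the output along $u$, conditional on the $h_l$, has expectation $O(K^2(1+\lambda_j)^q/d)$.

The conditional mean along $u$ is $\langle h_0,u\rangle-F(h_1,\dots,h_q)$, where $F$ is multi-affine. By (7), $F=O(1)$ when all $\|h_l-\theta_j\|\le1$. Expand $F$ around $\theta_j$. Averaging over signs shows that each $s$-linear part is $O(1)$ on unit vectors. Fixing $s-1$ of its arguments to basis vectors then bounds its squared Frobenius norm by $O(d^{s-1})$. For $s\ge1$, it therefore contributes variance $O(\lambda_j^s/d)$.

We may thus take $\lambda_{j+1}=O(K^2(1+\lambda_j)^q)$, so that $\lambda_j\le K^D$ for all $j\le\ell$ and some constant $D$. Averaging hints for the $\theta_j$ gives a hint for their average. The construction uses $O(b)\le d/K$ verified points once $K\ge\rho_0$. ∎

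## 6 Lower Bounds

The second part of the next result is a variant of the lower bound of CSV. One argument gives both parts.

**Proposition 6.1.** *Fix $\alpha\le1/10$, and let $\kappa$ be a large enough absolute constant. Let $n\ge d\to\infty$ and $k\le d/(10\log(1/\alpha))$. Every algorithm has, with probability $1-o(1)$:*

*(i) error $\Omega(\sigma/\alpha)$ on some instance of Theorem 2.3;*

*(ii) excess loss $\Omega(\sigma r\sqrt{\log(1/\alpha)})$ on some instance of Theorem 2.4.*

### Proof of Proposition 6.1

Let $v$ be a uniformly random unit vector. We choose a distribution $Q$ and events $A_v$ with $Q(A_v)=2\alpha$, and let $p^*$ be $Q$ conditioned on $A_v$.

Among $n$ draws from $Q$, at least $\alpha n$ lie in $A_v$ with probability $1-o(1)$, and the first $\alpha n$ of these are i.i.d. from $p^*$. So the adversary can make the untrusted data $o(1)$-close in total variation to $Q^n$. The verified points have density at most $\alpha^{-k}$ with respect to $Q^k$.

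A vector in the unit ball that is independent of $v$ has inner product at least $1/2$ with $v$ with probability at most $e^{-d/8}$. Hence any algorithm finds such a vector with probability at most $\alpha^{-k}e^{-d/8}+o(1)=o(1)$.

(i) Under $Q$, let $x\sim\mathcal N(0,2I)$ and $y\sim\mathcal N(0,2)$ be independent. Write $a=\langle v,x\rangle$ and $e=y-a$. Let $A_v=\{|e|\le\tau\}$, where $\tau\le6\alpha$ is chosen to give probability $2\alpha$.

Since $e$ is independent of $y+a$, under $p^*$ we have $\mathbb Ea^2=1+\mathbb Ee^2/4$ and $\mathbb E\,ya=1-\mathbb Ee^2/4$. Thus $\mathbb E\,xx^\top\succeq I$, the fourth moments are bounded, and $\theta^*=\lambda v$ with $1-\tau^2/2\le\lambda\le1$. The residual $e+(1-\lambda)a$ has $L^4$ norm $\sigma=O(\alpha)$. An estimate within $1/4$ of $\theta^*$ would, after normalization, have inner product at least $1/2$ with $v$. So the error is at least $1/4=\Omega(\sigma/\alpha)$.

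(ii) Let $Q=\mathcal N(0,I)$, and let $A_v$ be the halfspace $\{\langle v,x\rangle\ge z\}$ of probability $2\alpha$. Then $p^*$ is log-concave with covariance at most $I$, so its central third moments are bounded. Its mean is $\lambda v$ with $\lambda=\Omega(\sqrt{\log(1/\alpha)})$. For $f(\theta)=-\langle\theta,x\rangle$ on the unit ball, the excess loss is $\lambda(1-\langle\hat\theta,v\rangle)\ge\lambda/2$. ∎

## 7 Applications

Let $m=\alpha n$. The following lemma, proved in Appendix A, supplies the spread set.

**Lemma 7.1.** *Fix $\delta\in(0,1]$, $\kappa\geq 1$ and $0<\eta_0\le\delta/100$. Let $N=d^{\eta_0}$, let $m\ge d^{1+\delta/2}$, and let $d$ be large. Let $z_1,\dots,z_m$ be i.i.d. with $\mathbb E\,zz^\top\preceq I$ and $\mathbb E|\langle u,z\rangle|^{2+\delta}\le\kappa^{2+\delta}$ for all unit $u$. With probability at least $1-e^{-m/(2N^2)}$, there is a set $G$ of at least $(1-1/N)m$ indices such that, for all $i\in G$ and all unit $u$,*
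$$\|z_i\|\le N\sqrt d,\qquad\frac1m\sum_{i\in G}\langle u,z_i\rangle^2\le2,\qquad\frac1m\sum_{i\in G}|\langle u,z_i\rangle|^3\le2N^2d^{1/2-\delta/8}.\tag{8}$$

In each application, $t$, $D$ and the number of cells are constants. We set
$$\eta_0=\frac{\delta}{10^5D^2t^2},\qquad\rho=2N^2,\qquad\gamma=d^{-\delta/10},\qquad\eta=\eta_0/3 .$$
For large $d$, these satisfy the hypotheses of Theorem 2.1. By (8), $G$ is $(\rho,\gamma)$-spread for the points $\kappa z_i$, and also for the points $z_i+\mu$ whenever $\|\mu\|\le N^2$.

Put $\omega_i=w_i/\alpha$ for $i\in G$ and $\omega_i=0$ otherwise. Then $\omega_i\le1/m$, and Theorem 2.1(a) gives $\sum_i\omega_i=1-o(1)$. We call $\omega$ the *good weight*.

### 7.1 Linear Regression

On good points, $a_i$ nearly equals the observable residual $y_i-\langle c,x_i\rangle$. If the cells fix this residual, an $\alpha$-fraction of the $a_i$ is confined to short known intervals. Gaussians allow this only if they are narrow.

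**Proof of Theorem 2.3.** We describe one stage, which halves $r$ provided that $\sigma\le\sigma_0r$. Define the constants
$$s_0=\frac1{20\kappa^2},\quad\pi_0=\frac{s_0^2}{8\kappa^2},\quad S=\sqrt{\frac{10\kappa^2}{\pi_0}},\quad\tau=\frac{\alpha\pi_0s_0}{4},\quad\sigma_0=\frac{\tau}{2S}.$$
Note that $\sigma_0=\alpha/C(\kappa)$.

*Events on the good data.* Three events hold with probability $1-o(1)$, and none depends on the stage.

First, Lemma 7.1 applies to $z=x/\kappa$, so $\sum_i\omega_ix_ix_i^\top\preceq2\kappa^2I$. Second, at most $2m/S^2$ good points have $|y_i-\langle\theta^*,x_i\rangle|>S\sigma$.

For the third, Hölder's inequality gives $\mathbb E|\langle u,x\rangle|\ge\kappa^{-2}$ for unit $u$. Since $(|a|-b)_+\le a^2/(4b)$, it follows that $\mathbb E\min\{|\langle u,x\rangle|,\kappa^4\}\ge\frac34\kappa^{-2}$. By symmetrization and contraction, the empirical means of these bounded functions have expected uniform error $O(\kappa\sqrt{d/m})=o(1)$. Removing $o(1)$ of the weight changes them by $o(1)$. Hence
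$$\sum_i\omega_i|\langle u,x_i\rangle|\ge\frac{\|u\|}{2\kappa^2}\quad\text{for all }u.\tag{9}$$

*The stage.* Rescale so that $r=1$ and $\sigma\le\sigma_0$. Apply Lemma 5.1 with $q=1$ and $p_y(a)=(a-y)/\kappa^2$. Condition (7) follows from the fourth moment bounds. With $\Sigma=\mathbb E\,xx^\top$, we have
$$\theta_\ell=\theta^*-(I-\Sigma/\kappa^2)^\ell\theta^*,\qquad I\preceq\Sigma\preceq\kappa^2I .$$
For a constant $\ell$, the target $\theta=\theta_\ell$ therefore satisfies $\|\theta\|\le1$ and $\|\theta-\theta^*\|\le\sigma_0$.

Cover $[-S-1,S+1]$ by $n_0$ disjoint intervals $J$ of length $\tau$. Apply Theorem 2.1 with the cells
$$T_J=\{i:\ s_0\le s_i\le S,\ \ y_i-\langle c,x_i\rangle\in J\}.$$
Choose $t$ from Corollary 2.2 with $\zeta=\alpha\pi_0\tau/(4n_0)$. We claim that $\|v\|\le1/4$.

Suppose not. By Theorem 2.1(b), $\|v\|\le1$ and $1/25\le\operatorname{tr}U\le2$. Average (9) over $u\sim\mathcal N(0,U)$, using $\mathbb E\|u\|\ge\sqrt{(2/\pi)\operatorname{tr}U}$. This gives $\sum_i\omega_is_i\ge2s_0$. Also $\sum_i\omega_is_i^2\le4\kappa^2$. By Cauchy–Schwarz, the points with $s_i\ge s_0$ have good weight at least $2\pi_0$.

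By Markov's inequality and the second event, the points with $s_i>S$, $|a_i|>S$ or $|y_i-\langle\theta,x_i\rangle|>\tau$ have good weight at most
$$\frac{4\kappa^2+2\kappa^2+(2+2\kappa^2)}{S^2}\le\pi_0 .$$
So points of total $w$-weight at least $\alpha\pi_0$ lie in some cell $T_J$ and have $a_i$ within $\tau$ of $J$.

Let $f_J$ equal $1$ within distance $\tau$ of $J$, equal $0$ beyond distance $2\tau$, and be linear in between. It is $(1/\tau)$-Lipschitz with integral $4\tau$, so $\mathbb Ef_J(sZ)\le2\tau/s_0$ for $s\ge s_0$. Corollary 2.2 now gives
$$\alpha\pi_0\le\sum_J\sum_{i\in T_J}w_if_J(a_i)\le\frac{2\tau}{s_0}+\frac{n_0\zeta}{\tau}=\frac34\alpha\pi_0,$$
a contradiction. Thus $\|\theta^*-c\|\le1/4+\sigma_0\le1/2$.

*Iterating.* Replace $y$ by $y-\langle c,x\rangle$, halve $r$, and repeat with fresh verified points. Stop when $r<\sigma/\sigma_0$ or after $\lceil N\rceil$ stages. Output the sum of the estimates, in the original scale. The error is at most $\sigma/\sigma_0$ or $2^{-N}$ times the initial radius. The stages use $O(d/N)$ verified points and fail with total probability $O(1/N)$. ∎

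### 7.2 Stochastic Convex Optimization

Here the good points lie about $\|v\|$ standard deviations into a Gaussian tail, and that tail must have mass $\Omega(\alpha)$.

**Proof of Theorem 2.4.** We begin with mean estimation. Rescale so that $\sigma=1$, and suppose that the centered good points $z_i$ satisfy (8). Move the origin to the average of $\lceil d/N^2\rceil$ verified points. With probability at least $1-N^{-2}$, the mean $\mu$ now has norm at most $N^2$.

Apply Theorem 2.1 with $\theta=\mu$, $D=2$, $t=2\lceil\log(2/\alpha)\rceil$, and the single cell $T=\{i:s_i^2\le25\operatorname{tr}U\}$. Let $\Delta=\|v\|$, and suppose that $\Delta\ge20$. By Theorem 2.1(b) and (8),
$$1\le\operatorname{tr}U\le2\Delta^2,\qquad\sum_i\omega_is_i^2\le4\operatorname{tr}U+2\mu^\top U\mu\le5\operatorname{tr}U .$$
So the good weight outside $T$ is at most $1/5$. The good weight with $|\langle v,z_i\rangle|>4\Delta$ is at most $1/8$. The remaining points have good weight at least $1/2$ and satisfy
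$$a_i=\Delta^2+\langle v,c\rangle+\langle v,z_i\rangle\ge\Delta^2/2 .$$
Since $t$ is even and $\mathbb EZ^t\le t^{t/2}$, Theorem 2.1(c) gives
$$\frac\alpha2\Big(\frac{\Delta^2}2\Big)^t\le(50t\Delta^2)^{t/2}+1 .$$
In all cases, then, the error is at most $e:=30\sigma\sqrt t\,\alpha^{-1/t}=O(\sigma\sqrt{\log(2/\alpha)})$. The estimator uses $O(d/N^2)$ verified points and, given (8), fails with probability $O(N^{-2})$.

For convex losses, run $\ell=\lceil N\rceil$ steps of projected gradient descent with step size $r/((M+e)\sqrt\ell)$, starting from the projection of $0$. Estimate each gradient as above, with fresh verified points. Before each projection, round to the grid $(r/d^2)\mathbb Z^d$.

While the estimates are accurate, the iterates lie in a fixed set of size $e^{O(d\log d)}$. By Lemma 7.1 and a union bound, with probability $1-o(1)$ a set satisfying (8) exists for the gradients at every point of this set. So the untrusted data can be reused in every step.

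Rounding adds $O(r^2/d)$ per step to the squared distance from the minimizer. The usual regret bound then shows that the average iterate has excess loss at most $2re+O((M+e)r/\sqrt\ell)$. In total we use $O(d/N)$ verified points and fail with probability $o(1)$. ∎

### 7.3 Linear Classification

**Proof of Theorem 2.5.** Replace $x$ by $yx$, and let OPT be the optimal logistic loss in the statement. Set $\nu=\varepsilon/(9\kappa^2)$, $\ell=\lceil r^2/(\nu\varepsilon)\rceil$ and $R=3\kappa\nu\ell$.

We use a classical fact from weighted approximation (see Lubinsky, 2007). For every bounded continuous $f$ and every $\xi>0$, some polynomial $p$ satisfies $|p(a)-f(a)|\le\xi e^{|a|}$ on all of $\mathbb R$. Apply this to $\phi'$. By sub-Gaussianity, we obtain a polynomial $p$, depending only on $\kappa,r,\varepsilon$, such that for all $\|\theta\|\le R$,
$$\big\|\mathbb E[(p-\phi')(\langle\theta,x\rangle)\,x]\big\|\le\min\{\kappa,\varepsilon/(R+r)\}.$$

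The iterates $\theta_{j+1}=\theta_j-\nu\,\mathbb E[p(\langle\theta_j,x\rangle)x]$ move by at most $3\kappa\nu$ per step, so they stay in this ball. By the regret bound for gradient descent, their average $\theta$ has logistic loss at most $\mathrm{OPT}+2\varepsilon$. Hölder's inequality gives (7), so Lemma 5.1 provides a hint source for $\theta$.

Apply Theorem 2.1 with the cells $\{i:s_i\le S,\ \langle c,x_i\rangle\in J\}$, where the $J$ are disjoint intervals of length $\varepsilon$ covering $[-S,S]$. Let $\mathcal T$ be their union. Since $\|c\|\le2R$ and $\operatorname{tr}U\le R^2+1$, a large constant $S$ ensures that $\mathcal T$ has good weight at least $1-\varepsilon$.

The function $\chi=\min\{1,\phi\}$ is $2$-Lipschitz and dominates the zero-one loss. In each cell, replace $\langle c,x_i\rangle$ by an endpoint of $J$ and apply Corollary 2.2, with $\zeta$ equal to $\varepsilon$ divided by the number of cells. For $\hat\theta\sim\mathcal N(c,U)$, this gives
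$$\sum_{i\in\mathcal T}w_i\,\mathbb E\chi(\langle\hat\theta,x_i\rangle)\le\sum_{i\in\mathcal T}w_i\,\chi(\langle\theta,x_i\rangle)+O(\varepsilon)\le\alpha\,\mathrm{OPT}+(1-\alpha)+O(\varepsilon).$$
The last step uses Hoeffding's inequality for the non-random vector $\theta$.

Dividing by $\alpha$ bounds the expected error of $\hat\theta$ on the good sample. Halfspaces through the origin have VC dimension $d=o(m)$, so the bound transfers to $p^*$. Rescaling $\varepsilon$ completes the proof. ∎

## A Concentration of the Good Points

### Proof of Lemma 7.1

Let $\bar z_i=z_i\mathbf 1[\|z_i\|\le N\sqrt d]$. Each point is truncated with probability at most $N^{-2}$. The matrix Chernoff bound (Tropp, 2012) gives $\sum_i\bar z_i\bar z_i^\top\preceq2mI$, except with probability $d\,e^{-m/(3N^2d)}\le N^{-2}$.

Let $R_i=\frac1m\sum_{i'}|\langle\bar z_i,\bar z_{i'}\rangle|^3$. Separate the diagonal term, and condition on $\bar z_i$ in the others. This gives
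$$\mathbb ER_i\le\frac{(N^2d)^3}{m}+(N^2d)^{1-\delta}(\kappa N\sqrt d)^{2+\delta}\le2N^6d^{2-\delta/2}.$$
Let $G_0$ consist of the untruncated points with $R_i\le2N^8d^{2-\delta/2}$.

The norm of the Gram matrix of the vectors $z_i^{\otimes3}$, $i\in G_0$, is at most its largest absolute row sum. Hence $\frac1m\sum_{G_0}\langle u,z_i\rangle^6\le2N^8d^{2-\delta/2}$ for every unit $u$. Hölder's inequality between the second and sixth moments gives the last bound in (8).

The largest set satisfying (8) thus has expected size at least $(1-3N^{-2})m\ge(1-\frac1{2N})m$. Property (8) passes to subsets, so changing one point changes this size by at most $1$. McDiarmid's inequality gives the stated probability. ∎

## B Deferred Proofs

### Proof of Corollary 2.2

Let $\nu=\sum_Tw_i\delta_{a_i}$ and $\nu'=\sum_Tw_i\,\mathcal N(0,s_i^2)$. Add the same atom at $0$ to both, so that they become probability measures. Their first $t$ moments differ by at most $1/\rho\le1/t$.

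Suppose that for every $t$ there is such a pair $\nu_t,\nu_t'$ at Wasserstein-1 distance more than $\zeta$. Along a subsequence, the mixing measures of $\nu_t'$ on $[0,S]$ converge. Then $\nu_t'$ converges, with all its moments, to a Gaussian mixture $\nu_\infty$.

This limit is sub-Gaussian, and so is determined by its moments. By the method of moments, $\nu_t$ also converges weakly to $\nu_\infty$. The second moments are bounded, so both sequences converge in Wasserstein-1 distance. This is a contradiction. ∎
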